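# The Capability of Ω-Shaped Networks with One Active Hidden Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Ω-shaped hidden unit of bounded support responds on a slab that crosses the whole input space. We prove that a single layer of such units can nevertheless act as a lookup table. For any distribution on the $d$-dimensional unit cube, $\exp(O(d^2\log^2(2d/\delta)/\varepsilon))$ slabs suffice so that, outside a set of probability $\varepsilon$, every input lies in exactly one slab, and that slab locates it to within $\delta$. For the uniform distribution, $d\ge2$ and small $\delta,\varepsilon$, at least $\delta^{-c/\varepsilon}$ slabs are needed. Consequently, if the activation function is positive inside its support interval, three layer networks are universal classifiers even when only one hidden unit is active on all but an arbitrarily small fraction of inputs. For uniform inputs, $d\ge 2$, and a smooth region in the interior of the cube, the least failure probability with $N$ units has exact order $1/\log N$. Monotone sigmoidal networks are not universal under any fixed bound on the number of active units, whatever their size. For the Hermite network we obtain an initialization whose output weights are samples of the target.

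## 1 Introduction

A three layer feedforward network with $N$ hidden units and activation function $\omega$ computes

$$G(x)=\sum_{j=1}^N\alpha_j\,\omega(y_j^Tx+\theta_j),\qquad x\in I^d=[0,1]^d .$$

Throughout, $d\ge2$. Unit $j$ is *active* at $x$ if $\omega(y_j^Tx+\theta_j)\ne0$. Used as a classifier, the network *accepts* $x$ if $G(x)>0$.

A function is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Chen and Bastani [1] call a function Ω-shaped if it equals $1$ on an interval $[-a,a]$ with $a\ge0$, has modulus below $1$ elsewhere, and tends to $0$ at both ends. They compare such a unit to a band filter, which suggests the following subclass.

**Definition** An Ω-shaped function is a *band function* if it is positive on $(-1,1)$ and zero outside $[-1,1]$.

The rectangular window, the hat function and the Hermite base function of [1] are examples.

Cybenko [2] proves that continuous sigmoidal networks are dense in $C(I^d)$, and [1] treats continuous Ω-shaped networks. Leshno et al. [3] cover every continuous nonpolynomial activation function. Density therefore does not distinguish the two shapes, and [1] ends by asking how their classification powers compare when the size of the hidden layer is fixed. We make this comparison for networks in which few units are active on a typical input. This is where the shapes should differ, since a band unit is silent on both sides of its slab.

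Uchizawa, Douglas and Maass [4] study sparse activity for threshold circuits on Boolean inputs. Sparse approximation schemes for continuous inputs have used a separate routing function [5], or inputs on a sphere, where a half-space cuts off a small cap [6]. On a solid domain a single hidden layer is usually regarded as nonlocal. Chui, Li and Mhaskar [7] show that localized approximation by threshold networks requires a second hidden layer. Van Nuland [8] shows that a nonzero three layer network on $\mathbb R^d$ cannot vanish at infinity.

Geometric measure theory points the other way. Nikodym [9] constructs a set of full measure in the square, each of whose points lies on a line meeting the set nowhere else. Falconer [10] extends this to hyperplanes. Davies [11] covers any measurable plane set by lines without increasing its area, and Csörnyei [12] does so for general measures. These theorems are qualitative and use infinitely many lines or hyperplanes of zero width. The logarithmic rate at which a plane triangle can be compressed is known from Perron's construction [13] and the work of Córdoba [14] and Keich [15].

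We prove a finite, quantitative Nikodym theorem for slabs, in every dimension and for every distribution. Its consequences for networks are expressed through the following quantity.

**Definition** Fix a region $A\subset I^d$ and an input distribution $\mu$. A network *fails at level $s$* on $x$ if more than $s$ units are active at $x$, or if it decides $x\in A$ wrongly. Let $e_s(\omega,N)$ be the infimum of the probability of failure over networks with at most $N$ hidden units.

We show that $e_1(\omega,N)\to0$ for every band function, region and distribution. For the uniform distribution and a smooth region in the interior of the cube,

$$\frac{c}{\log N}\le e_1(\omega,N)\le\frac{C}{\log N}\qquad(N\ge2),$$

with constants depending on the region. For each $s$ there is such a region on which $e_s(\sigma,N)$ stays bounded away from zero for every monotone sigmoidal $\sigma$. The positive results say nothing about the exceptional inputs, where many units may be active.

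Section 2 proves the main theorem. Section 3 gives the lower bounds and the comparison with sigmoidal units. Section 4 applies the construction to the Hermite network, and Section 5 concludes.

## 2 Capabilities with One Active Unit

A *slab* is the region between two parallel hyperplanes, called its faces. In the plane we call it a *strip*. Sets, functions and measures are Borel, and $|E|$ is the Lebesgue measure of a set $E$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. In the main result, $r(x)$ is the resolution required at the input $x$.

**Theorem 1** Let $\mu$ be a probability measure on $I^d$, and let $r:I^d\to[0,1]$ be $1$-Lipschitz. Suppose that

$$\Lambda=\log(2d)+\int_0^\infty\mu\{r<e^{-u}\}^{1/2}\,du<\infty .$$

For $0<\varepsilon<1$ there are a number $N_*\le\exp(Cd^2\Lambda^2/\varepsilon)$, a family of at most $N_*$ closed slabs, and a set $E$ with $\mu(E)\le\varepsilon$, such that every $x\in I^d\setminus E$ satisfies the following:

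1. $x$ lies in exactly one slab $T$ of the family;
2. every point of $(T\cap I^d)\setminus E$ is at distance less than $r(x)$ from $x$;
3. the distance from $x$ to each face of $T$ is at least $1/N_*$ times the width of $T$.

For constant resolution $r\equiv\delta$ we have $\Lambda=\log(2d/\delta)$, whatever $\mu$ is.

Two lemmas precede the proof. The first is a form of Perron's tree [13]. Here we keep the strips lying between the branches, because they tile almost all of the square.

**Lemma 1** For every integer $n\ge2$ there are fewer than $2^{n+1}$ open strips $S$ in the $(t,z)$-plane with slopes in $[0,1]$, intervals $J_S\subset[0,1]$ of positive length, and a set $Z$ of area at most $4/n$, such that:

1. the *cores* $\Gamma_S=S\cap(J_S\times\mathbb R)$ are disjoint subsets of $I^2$;
2. $Z$ contains $I^2\setminus\bigcup_S\Gamma_S$ and all points of each $S\setminus\Gamma_S$ with $0\le t\le1$;
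3. $\sum_S|\Gamma_S|\,|J_S|\le2/3$.

**Proof.** We treat the triangle $0\le z\le t\le1$. Reflection in the center of the square handles the other triangle.

Put $\Delta=1/n$. For $0\le k<n$ we construct $2^k$ wedges of level $k$. Each has an apex $(k\Delta,z_0)$ and an interval of slopes $[v-b,v+b]$ with $2b=2^{-k}$. The wedge of level $0$ has apex $(0,0)$ and slopes $[0,1]$.

In the coordinates $u=t-k\Delta$ and $\zeta=z-z_0-vu$, a wedge is the set $\{u\ge0,\ |\zeta|\le bu\}$. Its *shadow* is $\{u\le0,\ |\zeta|\le b|u|\}$. Attach to it the strip and the parallelogram

$$S=\{|\zeta|<b\Delta\},\qquad\Pi=\{|u|\le\Delta,\ |\zeta|\le b\Delta\}.$$

Its two children have apexes $(u,\zeta)=(\Delta,\pm b\Delta)$ and, in these coordinates, slopes between $0$ and $\pm b$. For $u\ge\Delta$ the wedge is the disjoint union of $S$ and the two children. The rest of the wedge lies in $\Pi$.

Keep the strips of levels $k\le n-2$, with $J_S=[(k+1)\Delta,1]$. Their cores are disjoint and lie in $\{0<z<t\}$. Together with the parallelograms they cover the triangle. The parallelograms have total area at most

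$$\sum_{k<n}2^k\cdot2^{1-k}\Delta^2=2/n .$$

A point in the shadow of a child has $u\le\Delta$ and $\zeta=\pm(b\Delta+\beta(u-\Delta))$ for some $\beta\in[0,b]$. Hence $|\zeta|\le b\max(\Delta,|u|)$, and the point lies in $\Pi$ or in the shadow of the parent. The same holds for points of $S$ with $u\le\Delta$. By induction on the level, all these points lie in the parallelograms or in the shadow of level $0$. That shadow meets $\{t\ge0\}$ only at the origin, which lies in the first parallelogram. Thus 2 holds with $Z$ the union of the parallelograms of both triangles.

The cores of level $k$ have total area $\Delta(1-(k+1)\Delta)$. Each triangle therefore contributes $\sum_k\Delta(1-(k+1)\Delta)^2\le1/3$ to the sum in 3. Q.E.D.

Write $x=(x',x_d)$. A *cell* consists of a box $B\subset I^{d-1}$ and a set

$$T=\{x\in I^d:\ 0<x_d-\ell(x')<w\},$$

where $\ell$ is affine and $0\le\ell\le1-w$ on $I^{d-1}$. We call $T$ its slab, $w$ its thickness, and $\Gamma=T\cap(B\times\mathbb R)$ its core. Its *size* $\kappa(\Gamma)$ is the sum of the side lengths of $B$. The partial derivatives of $\ell$ have modulus at most $1$, so

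$$\operatorname{diam}\Gamma\le2\kappa(\Gamma)+w.\tag{1}$$

**Lemma 2** Let a cell with slab $T$ and core $\Gamma$ be given, and let $n\ge2$. There are at most $5dn2^{n+1}/\kappa(\Gamma)$ cells, with slabs $T'\subset T$ and disjoint cores $\Gamma'\subset\Gamma$, and a *waste* set $W(\Gamma)\subset\Gamma$, such that

$$\Gamma\setminus\bigcup\Gamma'\subset W(\Gamma),\qquad T'\setminus\Gamma'\subset(T\setminus\Gamma)\cup W(\Gamma),\tag{2}$$

$$|W(\Gamma)|\le\frac5n|\Gamma|,\qquad\sum|\Gamma'|\,\kappa(\Gamma')\le\Big(1-\frac1{3d}\Big)|\Gamma|\,\kappa(\Gamma).\tag{3}$$

**Proof.** Let $B_i$ be a longest side of $B$. Its length $\lambda$ is at least $\kappa(\Gamma)/d$. Cut $T$ into $M=\lceil4n/\lambda\rceil\le5n/\lambda$ equal parallel layers, numbered $q=0,\dots,M-1$. Discard the first and the last $\lceil1/\lambda\rceil$ layers. They make up a fraction at most $1/n$ of $\Gamma$.

For each remaining $q$, apply Lemma 1 in the coordinates

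$$t=\frac{x_i-\min B_i}{\lambda},\qquad z=\frac{M(x_d-\ell(x'))}{w}-q .$$

Each strip $S$ defines a slab $T'$. Its box is $B$ with the side $B_i$ replaced by the subinterval corresponding to $J_S$.

As $x'$ ranges over $I^{d-1}$, the coordinate $t$ ranges over an interval of length $1/\lambda$ containing $[0,1]$. Over this interval every strip stays in $-1/\lambda<z<1+1/\lambda$. Since the outer layers were discarded, $T'\subset T$.

Let $W(\Gamma)$ consist of the points of $\Gamma$ in the closures of the discarded layers, and those for which $(t,z)\in Z$ for some remaining $q$. Its volume is at most $(1/n+4/n)|\Gamma|$. A point of $T'\setminus\Gamma'$ with $x'\notin B$ lies in $T\setminus\Gamma$. If $x'\in B$, it lies in $W(\Gamma)$ by part 2 of Lemma 1, which also gives the first inclusion in (2). Finally, part 3 of Lemma 1 gives

$$\sum|\Gamma'|\,\kappa(\Gamma')\le|\Gamma|\big(\kappa(\Gamma)-\lambda+\tfrac23\lambda\big).$$

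Q.E.D.

We call this replacement a *refinement*. By (2), the long extensions of the new slabs fall in the small waste set or where the old slab was already an intruder. Refinements can therefore be repeated, in any coordinate, and their losses only add.

**Proof of Theorem 1.** *Parameters.* Put

$$D=d+1,\qquad u_0=\frac{2\Lambda}{\sqrt\varepsilon},\qquad\delta_0=\frac{e^{-u_0}}{4D},\qquad R=\Big\lceil3d\log\frac{4ed}{\varepsilon\delta_0}\Big\rceil .$$

For $k\ge0$ put

$$m_k=\mu\{r<e^{-k/(6d)}\}+\min\big(1,\,6Dd\,e^{-k/(6d)}\big),\qquad\Phi=\sum_{k\ge0}\sqrt{m_k},$$

and $n_k=1+\lceil60\,\Phi\sqrt{m_k}/\varepsilon\rceil$. Comparison of the sum with an integral gives $\Phi\le Cd\Lambda$.

*The tree of cells.* Generation $0$ consists of $\lceil1/\delta_0\rceil$ equal horizontal slabs filling $I^d$ up to their faces, each with box $I^{d-1}$. Let $\mathcal F_k$ be the set of cores in generation $k$ of size greater than $\delta_0$. For $k<R$, refine all of these with $n=n_k$ to obtain generation $k+1$. All thicknesses are at most $\delta_0$, so (1) and (3) give

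$$\operatorname{diam}\Gamma\le3\max(\kappa(\Gamma),\delta_0),\qquad\sum_{\Gamma\in\mathcal F_k}|\Gamma|\,\kappa(\Gamma)\le d\,e^{-k/(3d)}.\tag{4}$$

Let $N_0$ be the total number of cells in the tree, and set $N_*=24N_0/\varepsilon$. By Lemma 2,

$$\log N_*\le C\sum_{k<R}n_k+CR\log\frac d{\delta_0}+\log\frac{24}\varepsilon .$$

Here $\sum_{k<R}n_k\le2R+60\Phi^2/\varepsilon$, while $R\le Cd\Lambda/\sqrt\varepsilon$ and $\log(d/\delta_0)\le C\Lambda/\sqrt\varepsilon$. Thus $\log N_*\le Cd^2\Lambda^2/\varepsilon$.

*The exceptional set.* We use the standard device of a random shift. Choose $\xi$ uniformly in $[0,d]^d$ and send the input $x$ to $X=(x+\xi)/D\in I^d$. For fixed $x$, the density of $X$ is at most $(D/d)^d\le e$. Let $E$ consist of the inputs $x$ for which one of the following holds:

(a) $r(x)\le3D\delta_0$;

(b) $X$ lies in a core of $\mathcal F_R$;

(c) $X\in W(\Gamma)$ for some $k<R$ and some $\Gamma\in\mathcal F_k$ with $6D\kappa(\Gamma)\ge r(x)$;

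(d) $X$ lies in the closure of a slab of the tree, within $1/N_*$ times its width from a face.

The integrand defining $\Lambda$ is nonincreasing, so (a) has $\mu$-measure at most $(\Lambda/u_0)^2=\varepsilon/4$. For fixed $x$, event (b) has probability at most $ed\,e^{-R/(3d)}/\delta_0\le\varepsilon/4$, by (4). Event (d) has probability at most $2eN_0/N_*<\varepsilon/4$. By (3) and (4), event (c) has probability at most

$$\sum_{k<R}\frac{5e}{n_k}\min\Big(1,\frac{6Dd\,e^{-k/(3d)}}{r(x)}\Big).$$

The $\mu$-integral of the minimum is at most $m_k$, and $\sum_k5e\,m_k/n_k<\varepsilon/4$. Hence some $\xi$ gives $\mu(E)\le\varepsilon$. Fix it.

*The slabs.* Start again from generation $0$. This time, carry out the refinement of a current cell $\Gamma\in\mathcal F_k$, $k<R$, only if $\Gamma$ contains the image of an input $x$ with $r(x)\le3D\kappa(\Gamma)$. Our family consists of the slabs of the cells that remain, closed and written in the input coordinates.

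Let $x\notin E$. If the refinement of $\Gamma$ was carried out and $X\in\Gamma$, then $r(x)\le6D\kappa(\Gamma)$ by (4) and the Lipschitz condition. Since (c) fails, $X$ avoids the waste of every refinement carried out.

In generation $0$ each slab equals its core. Induction with (2) shows that $X$ lies in a remaining core $\Gamma$ and in none of the remaining sets $T'\setminus\Gamma'$. The remaining cores are disjoint and (d) fails, so 1 and 3 follow.

Every other nonexceptional input in the same slab is also mapped into $\Gamma$. If $\kappa(\Gamma)\le\delta_0$, then 2 follows from (4) and the failure of (a). Otherwise $\Gamma\in\mathcal F_k$ for some $k<R$, because (b) fails. As $\Gamma$ was not refined, $r(x)>3D\kappa(\Gamma)$, and 2 again follows from (4). Q.E.D.

**Theorem 2** Let $\omega$ be a band function, $A\subset I^d$ a region, and $\mu$ an input distribution.

1. $e_1(\omega,N)\to0$ as $N\to\infty$.
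2. Let $\partial A$ be the boundary of $A$ relative to $I^d$. Suppose that $\mu\{\operatorname{dist}(x,\partial A)<\rho\}\le a\rho^\gamma$ for all $\rho>0$, where $a\ge1$ and $\gamma>0$. Then for $N\ge2$,

$$e_1(\omega,N)\le\frac{Cd^2}{\log N}\Big(\log(2d)+\frac{2+\log a}\gamma\Big)^2 .$$

Output weights $\pm1$ suffice.

**Proof.** Write each slab of Theorem 1 as $\{|y_j^Tx+\theta_j|\le1\}$. Outside $E$, exactly one unit is active, and its output is positive.

For 1, choose compact sets $K_+\subset A$ and $K_-\subset I^d\setminus A$ of total measure at least $1-\varepsilon$. Take $r$ constant and smaller than the distance between them. Put $\alpha_j=1$ if slab $j$ meets $K_+\setminus E$, and $\alpha_j=-1$ otherwise. The failure probability is at most $2\varepsilon$.

For 2, take $r(x)=\min(1,\operatorname{dist}(x,\partial A))$. Then $\Lambda\le\log(2d)+(2+\log a)/\gamma$. All nonexceptional inputs of a slab belong to the same class, which determines $\alpha_j$. Now take $\varepsilon=Cd^2\Lambda^2/\log N$; if this is at least $1$, there is nothing to prove. Q.E.D.

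The construction also applies to Gaussian units, which are never exactly silent. Outside $E$, one of the numbers $|y_j^Tx+\theta_j|$ is at most $1-2/N_*$ and all the others exceed $1$. For a sufficiently large common gain $g$, one of the outputs $\exp(-g(y_j^Tx+\theta_j)^2)$ therefore exceeds the sum of the others by any prescribed factor.

## 3 Lower Bounds and Further Discussion

In this section the input distribution is uniform. We first show that Theorem 2 has no sigmoidal counterpart.

**Theorem 3** For every $d\ge2$ and integer $s\ge1$ there are a finite union $A$ of balls and a number $c_{d,s}>0$ with the following property. If $\{\sigma\ne0\}$ is a half-line or the whole line, then $e_s(\sigma,N)\ge c_{d,s}$ for all $N$. This covers every monotone sigmoidal function, and also $\max(t,0)$.

**Proof.** Let $E$ be the failure set. We may assume $|E|\le4^{-d}/2$. A unit that is active somewhere in $Q=[1/4,3/4]^d$ is active on an orthant based at that point. It is thus active on volume at least $4^{-d}/2$ of $I^d\setminus E$. Hence there are at most $m=2\cdot4^ds$ such units.

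On $Q$, the output is therefore a sum of $m$ functions, the $i$th being constant along some unit vector $v_i$. Taking a difference in each of these directions gives

$$\sum_{b\in\{0,1\}^m}(-1)^{b_1+\dots+b_m}\,G\Big(x+h\sum_ib_i3^{-i}v_i\Big)=0\tag{5}$$

whenever all the points lie in $Q$. These $2^m$ points have mutual distances at least $4\rho h$, where $\rho=3^{-m}/8$.

We now define $A$, independently of the network. Take a finite $\rho$-net of the unit sphere. To each $m$-tuple $(v_i')$ from the net assign a point $p$, and take $h$ so small that the balls of radius $h$ about these points are disjoint and lie in $Q$. Let $A$ be the union of the balls of radius $\rho h$ about the points $p+h\sum_ib_i3^{-i}v_i'$ with $\sum_ib_i$ even.

Given the network, choose the tuple with $|v_i-v_i'|\le\rho$ for all $i$. If $|x-p|<\rho h/2$, the even points in (5) lie in $A$ and the odd points do not. Were all of them decided correctly, the sum in (5) would be positive. So one of them lies in $E$, and $2^m|E|$ is at least the volume of a ball of radius $\rho h/2$. Q.E.D.

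To show that the rate in Theorem 2 is optimal, we need one published result [16].

**Katz theorem** Let $V$ be a set of $N$ unit vectors in the plane, and let

$$M_Vf(x)=\sup_{v\in V,\ \rho>0}\frac1{2\rho}\int_{-\rho}^{\rho}|f(x+tv)|\,dt .$$

Then $|\{M_Vf>\eta\}|\le C\eta^{-2}\log(2N)\,\|f\|_2^2$ for all $\eta>0$.

Each hidden unit $j$ is constant along some unit vector $v_j$ in the plane of the first two coordinates. Call a chord of $I^d$ parallel to $v_j$ a *$j$-chord*. For $E\subset I^d$, let $E_\eta$ be the union, over all $j$, of the $j$-chords that meet $E$ in length greater than $\eta$. The Katz theorem, applied in each plane section, gives

$$|E_\eta|\le C\eta^{-2}\log(2N)\,|E|.\tag{6}$$

**Theorem 4** Let $A$ have distance at least $\rho>0$ from the boundary of $I^d$. For every activation function $\omega$,

$$e_1(\omega,N)\ge\frac{c\rho^2|A|}{\log(2N)}.$$

**Proof.** Let $E$ be the failure set and let $x\in A\setminus E$. One unit $j$ makes a positive contribution at $x$, and hence along the whole $j$-chord through $x$. Every point of this chord outside $A$ is a failure, since it is either accepted or activates a second unit. The chord has length at least $2\rho$ outside $A$. Thus $A\subset E\cup E_\rho$, and (6) applies. Q.E.D.

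Theorems 2 and 4 give the exact order $1/\log N$ for every nonempty region with Lipschitz boundary whose closure lies in the interior of the cube. Allowing more active units does not improve the worst-case rate, as long as their total contribution is bounded relative to the margin.

**Theorem 5** For every $d\ge2$ and $s\ge1$ there is a finite union $A$ of concentric spherical shells with the following property. Let $\chi=1$ on $A$ and $\chi=-1$ elsewhere. Suppose that a network with $N$ hidden units and any activation function satisfies

$$\chi(x)G(x)\ge1,\qquad\sum_j|\alpha_j\,\omega(y_j^Tx+\theta_j)|\le s$$

outside a set $E$. Then $|E|\ge c_{d,s}/\log(2N)$.

**Proof.** Let $B$ be the ball of radius $1/4$ about the center $p$ of the cube. Put $\varphi(x)=1_B(x)\cos(K|x-p|^2)$ and $A=\{\varphi>0\}$. For large $K$ we have $\int|\varphi|\ge|B|/2$. Since the Fresnel integrals are bounded, the integral of $\varphi$ along any line has modulus at most $CK^{-1/2}$.

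Let $\eta=|B|/(32s)$. Define $g_j$ to be the contribution of unit $j$ on those $j$-chords that meet $B$ and meet $E$ in length at most $\eta$, and to be zero elsewhere. Let $m$ be the sum over $j$ of the integral of $|g_j|$ over the set of $j$-chords, parametrized by $v_j^\perp$.

A chord meeting $B$ has length at least $1/2$. Hence

$$m/4\le\int_{I^d\setminus E}\sum_j|g_j|\le s,\qquad\int_E\sum_j|g_j|\le\eta m\le|B|/8 .$$

The function $G'=\sum_jg_j$ equals $G$ on $B\setminus E_\eta$, and $|G'|\le s$ outside $E$. Therefore

$$4CsK^{-1/2}\ge\int G'\varphi\ge\frac{|B|}2-(1+s)|E\cup E_\eta|-\frac{|B|}8 .$$

Choose $K$ so that the left side is at most $|B|/8$, and apply (6). Q.E.D.

The last lower bound shows that the costs of resolution and reliability multiply in the exponent. In particular, no bound $\delta^{-C}F(\varepsilon)$ on the number of slabs can hold, for any function $F$.

**Theorem 6** There is an absolute constant $c>0$ such that the following holds for $0<\delta,\varepsilon\le c$. Suppose that $|E|\le\varepsilon$, that $N$ slabs cover $I^d\setminus E$, and that each meets $I^d\setminus E$ in a set of diameter at most $\delta$. Then $N\ge\delta^{-c/\varepsilon}$.

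The proof rests on a multiscale strengthening of Córdoba's estimate [14]. Let $P\subset I^2$. To each $x=(\tau,y)\in P$ assign, measurably, a slope $v(x)\in2^{-n}\mathbb Z\cap[-1,1]$, and let $\ell_x(t)=y+v(x)(t-\tau)$. Take Lebesgue measure on $P$, choose $t$ uniformly in the dyadic interval of length $2^{-i}$ containing $\tau$, and move $x$ to $(t,\ell_x(t))$. Let $\psi_i$ be the density of the resulting measure, so that $\int\psi_i=|P|$.

**Lemma 3** For all integers $n,L\ge1$,

$$\sum_{i=0}^L\|\psi_i\|_2^2\le C(n+L).$$

Córdoba's argument bounds each term by $Cn$. The lemma says that different lengths cannot all come close to this bound at once.

**Proof.** *Reduction to pairs.* Split $\psi_i=\sum_v\psi_{i,v}$ according to slope. Each $\psi_{i,v}$ is at most $1$, so $\sum_v\|\psi_{i,v}\|_2^2\le1$. For the cross terms, a change of variables gives

$$\sum_{v\ne v'}\int\psi_{i,v}\psi_{i,v'}=2^{2i}\iint\frac{dx\,dx'}{|v(x)-v(x')|}.\tag{7}$$

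The integral is over pairs with distinct slopes whose first coordinates lie in a common dyadic interval $J$ of length $2^{-i}$, and whose lines cross at a time in $J$.

Shift the dyadic grid on the slope axis by a uniform random number in $[0,4]$. Say that distinct slopes $v,v'$ *split at $j$* if the smallest grid interval containing both has length $2^{-j}$. With probability at least $1/2$ they split at some $j\in[-2,n]$ with $2^{-j}<4|v-v'|$. Up to a factor $8$, we may therefore replace $1/|v-v'|$ in (7) by the expectation of $2^j1_{\{-2\le j\le n\}}$.

Fix the shift. For $w>0$ let $k_w(a)=w^{-1}e^{-|a|/w}$, and define

$$Q_{i,j}=2^i\iint k_w\big(\ell_x(\min J)-\ell_{x'}(\min J)\big)\,dx\,dx' .$$

Here the integral is over all pairs whose first coordinates share a dyadic interval $J$ of length $2^{-i}$ and whose slopes share a grid interval of length $2^{-j}$. The difference $Y_{i,j}=Q_{i,j}-Q_{i,j+1}\ge0$ is the contribution of the pairs that split at $j$. Put

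$$S_p=\sum_{i=0}^LY_{i,p-i}.$$

If a pair splits at $j$ and its lines cross over $J$, their heights at $\min J$ differ by at most $2^{-i-j}$. For $w=2^{2-i-j}$ we then have $2^{2i}2^j\le C2^ik_w$. Since $i+j$ takes at most $n+L+3$ values, it suffices to prove that

$$S_{p_0}\le4e\quad\text{when }w=2^{2-p_0}.\tag{8}$$

*Proof of (8).* Fix this $w$, and let $i+j\ge p_0$. In the integral defining $Q_{i,j}$, replacing $v(x')$ by $v(x)$ changes the argument of $k_w$ by at most $w$. It thus changes $k_w$ by a factor of at most $e$. Integrating over $x'\in J\times\mathbb R$ gives $Q_{i,j}\le2e$.

Next, for $i\ge1$,

$$Q_{i-1,j}\le Q_{i,j}+\sum_{j'\ge j}\frac{2^{1-i-j'}}{w}\,Y_{i,j'}.\tag{9}$$

To see this, note that $k_w$ has a positive Fourier transform. Its quadratic form $q$ therefore satisfies $q(\nu+\nu')\le2q(\nu)+2q(\nu')$. Apply this to the two halves of each dyadic interval of length $2^{1-i}$. The result is the integral $Q_{i,j}$, except that heights are measured at the left end of the parent interval. Moving to the left end of the half has no effect on pairs with equal slopes. For a pair that splits at $j'$, it changes $k_w$ by a factor of at most $\exp(2^{-i-j'}/w)\le1+2^{1-i-j'}/w$. This proves (9).

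For $p\ge p_0$ and $i\ge1$, inequality (9) yields

$$Y_{i,p-i}\le Q_{i,p-i}-Q_{i-1,p-i+1}+\sum_{p'>p}\frac{2^{1-p'}}{w}\,Y_{i,p'-i}.$$

Also $Y_{0,p}\le Q_{0,p}$. On summing over $i$, the terms $Q$ telescope, and

$$S_p\le Q_{L,p-L}+\sum_{p'>p}\frac{2^{1-p'}}wS_{p'}\le2e+\frac12\sup_{p'\ge p_0}S_{p'} .$$

The supremum is at most $2e(L+1)$, hence finite, and (8) follows. Q.E.D.

**Proof of Theorem 6.** Some section parallel to the first two coordinates meets $E$ in area at most $\varepsilon$. No slab contains this whole section, by the diameter condition. We may thus assume $d=2$.

The square $[1/8,7/8]^2$ has area at least $1/2$ outside $E$. After exchanging the axes if necessary, area at least $1/4$ of this set is covered by strips with slopes in $[-1,1]$. Assign each such point to one of these strips.

Choose $n$ with $16N\le2^n<32N$. Remove the points within vertical distance $2^{-n}$ of an edge of their strip. There remains a set $P$ with $|P|\ge1/8$. Round the slope of each strip to the nearest multiple of $2^{-n}$ to define $v(x)$. For $x\in P$, the line $\ell_x$ stays in the strip of $x$ for $0\le t\le1$.

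Let $L=\lfloor\log_2(1/(4\delta))\rfloor$ and $3\le i\le L$. In the definition of $\psi_i$, the moved point stays in $I^2$. It lies in $E$ unless $|t-\tau|\le\delta$, an event of probability at most $1/2$. So $\int_E\psi_i\ge1/16$, and the Cauchy–Schwarz inequality gives $\|\psi_i\|_2^2\ge1/(256\varepsilon)$. By Lemma 3,

$$\frac{L-2}{256\,\varepsilon}\le C(n+L).$$

For small $\delta$ and $\varepsilon$ this forces $n\ge cL/\varepsilon$. Since $n\le\log_2N+5$, the theorem follows after decreasing $c$. Q.E.D.

## 4 Network Example

The Hermite network of [1] uses the band function

$$H(t)=\begin{cases}1-3t^2+2|t|^3&|t|\le1,\\0&\text{otherwise.}\end{cases}$$

Its hidden units form groups. The units of a group share a weight vector and have equally spaced thresholds. In [1] the network is initialized by fitting a spline within each group and then combining the groups by least squares. With the slabs of Theorem 1, the groups do not interfere outside $E$, and no fitting is required.

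**Theorem 7** Let $\mu$ be a probability measure on $I^d$ and let $0<\delta,\varepsilon<1$. There are a Hermite hidden layer with at most $\exp(Cd^2\log^2(2d/\delta)/\varepsilon)$ units, a point $p_j\in I^d$ for each group $j$, and a set $E$ with $\mu(E)\le\varepsilon$, with the following property. Given any $f:I^d\to\mathbb R$, give every unit of group $j$ the output weight $f(p_j)$. Then at each $x\notin E$, at most two units are active, they belong to one group, and

$$|G(x)-f(x)|\le\sup_{|p-x|<\delta}|f(p)-f(x)| .$$

**Proof.** Apply Theorem 1 with $r\equiv\delta$. Drop the slabs that contain no input outside $E$, and choose such an input $p_j$ in each remaining slab. Write slab $j$ as $\{0\le u_j(x)\le1\}$ with $u_j$ affine. With $k=\lceil N_*\rceil$, let group $j$ consist of the units

$$H(ku_j(x)-i),\qquad i=1,\dots,k-1 .$$

There are at most $N_*^2$ units in all. Those of group $j$ vanish outside slab $j$, and at most two of them are active at any input. Since $H(t)+H(t-1)=1$ on $[0,1]$, their sum is $1$ when $1/k\le u_j(x)\le1-1/k$. Theorem 1 now shows that each $x\notin E$ has $G(x)=f(p_j)$ for some $j$ with $|p_j-x|<\delta$. Q.E.D.

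The hidden layer does not depend on $f$, so one layer serves any number of output units. Changing the weights of a group alters the output only on $E$ and within distance $\delta$ of $p_j$. When $r$ is constant, the distribution $\mu$ enters the construction only through the shift $\xi$. If $\xi$ is left random, the layer needs no knowledge of the data, and each fixed input is exceptional with probability at most $\varepsilon$.

The same groups can be placed on the slabs of Theorem 2. Outside $E$, the resulting classifier has margin $1$ and total absolute contribution $1$. It therefore attains the rate of Theorem 5.

## 5 Conclusion

Outside a set of arbitrarily small probability, one hidden layer of band units can give each input a single active unit that identifies its position. Such networks are universal classifiers, whereas monotone sigmoidal networks of bounded activity are not. For uniform inputs and smooth interior regions, the failure probability with one active unit among $N$ has exact order $1/\log N$. The capability thus requires a hidden layer of size exponential in $1/\varepsilon$.

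Two questions remain open. For fixed $d$ and small $\delta,\varepsilon$, the logarithm of the least number of slabs lies between constant multiples of $\varepsilon^{-1}\log(1/\delta)$ and $\varepsilon^{-1}\log^2(1/\delta)$, and we have not closed this gap. For two or more active units, our lower bound assumes that their total contribution is bounded relative to the margin, and we do not know whether large cancelling weights give a faster worst-case rate.
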